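# The Exact High-SNR Exponent of Over-the-Air Aggregation in Arbitrarily Large Planar Networks with Known Fast Fading and Cooperating Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**—When all clusters of a hierarchical federated learning network share one band, analog aggregation has an error floor caused by interference. We determine how much error is unavoidable at high signal-to-noise ratio $P$. The network is planar, each cluster has $M$ devices, and each learning task is shared by $C$ nearby clusters, with $CM\ge2$. We assume protective zones around the servers, a path-loss exponent above two, known fast Rayleigh fading, an ideal backhaul, and long model vectors. With one uplink and one downlink channel use per model entry, the least mean squared aggregation error is $P^{-2\Delta+o(1)}$, where $\Delta=CM/(CM+M-1)$. The $o(1)$ term is uniform in the number of clusters. The lower bound covers nonlinear and interactive protocols in every finite network with at least $M$ tasks and density bounded below. The matching scheme is local and also runs on infinite networks. It uses an approximate rotational symmetry of planar fading to reduce the alignment of all interfering links to a problem in $CM$ variables.

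**Index Terms**—Federated learning, hierarchical systems, over-the-air computation, interference alignment, large networks.

## I. Introduction

Federated learning (FL) trains a model by repeatedly averaging vectors held by many devices. On a wireless link, simultaneous transmissions add up, so the channel can compute the average itself [2]. Azimi-Abarghouyi and Fodor [1] applied this principle to an unbounded planar network of clusters, with edge servers, core servers, and many learning tasks. Their scheme uses one resource block per direction and iteration, whatever the size of the network. Its convergence bound, however, contains interference terms that no increase in transmit power removes.

This raises the question of what interference must cost in a network of unlimited size. We answer it at high signal-to-noise ratio (SNR), for known fast fading and cooperating servers. The error floor can be removed. The remaining cost is a factor

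$$
\frac1\Delta=1+\frac1C\Bigl(1-\frac1M\Bigr)
$$

in wireless resources, relative to an interference-free single-antenna link. In a network with at least $M$ tasks and density bounded below, no protocol does better.

### A. Prior Art

Hierarchical over-the-air FL without inter-cell interference is studied in [3]. Multi-cell power control is studied in [4], and [1] analyzes both link directions in a clustered network. The last two works treat interference as noise. For data transmission, cooperation within groups of fixed size is known to leave a ceiling on spectral efficiency [5].

Interference alignment [6] avoids such ceilings in a fixed finite network. For uplink computation, it gives half of the signal dimensions to each cell [7], [8]. Multi-antenna computation with two transmitters and two receivers is treated in [9].

Our downlink is a multi-group multicast channel, also called a finite-state compound broadcast channel [10]. Its sum degrees of freedom were found in [11], [12] when each group has at least as many receivers as the transmitter has antennas. For two antennas and two pairs of receivers, this gives $2/3$ per pair, as used in [13]. A large clustered network is in the opposite regime, with many more antennas than devices per task. Moreover, these alignment schemes use more variables as the network grows, so they give no guarantee that is uniform in its size.

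Ergodic alignment [14] does give such a guarantee. By pairing fading states, it provides half of the interference-free rate to any number of users. State matching has also been combined with the unitary symmetry of isotropic fading [15], and with monomial alignment [16]. The first approach does not allow general path loss, and the capacity gap of the second grows polynomially with the number of nodes.

We use state matching from [14], monomials from [6], and a partial-fraction structure like that of cross subspace alignment [17]. Our uplink is the transpose of our downlink, following the duality between computation and multicast [18].

### B. Key Contributions

*Transmission Scheme:* Devices of one task see almost the same path loss to a distant server. We show that a small unitary rotation of their channel vectors is therefore nearly undetectable, even over a very large planar region. Matching rotated states leaves only $CM$ variables to align. The resulting rate is within $O(\sqrt{\ln P\,\ln\ln P})$ of $\Delta\ln P$ for every task, independently of network size.

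*Converse:* Under the density assumption, we bound the common rate by $\Delta\ln P+O(1)$, again independently of network size. The bound allows interaction, nonlinear coding, full server cooperation, and advance knowledge of all fading.

*Convergence Analysis:* For long models with bounded gradients and a smooth Polyak–Łojasiewicz loss, the wireless term in the optimality gap becomes $P^{-2\Delta+o(1)}$. For mean estimation, we obtain the optimal exponent over all learning algorithms.

*System Design Insights:* The cost of interference is always less than a factor of two. Collaboration among $C$ clusters divides the excess cost by exactly $C$.

## II. System Model

### A. Network Topology

There are $K$ edge servers in the plane, each with a cluster of $M$ devices. The clusters are divided into $Q=K/C$ tasks of $C$ clusters each. A task has $J=CM\ge2$ devices. We write $x$ for a server and $y$ for a device, and identify nodes with their locations. Except in the converse, $K=\infty$ is allowed.

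**Assumption 1 (Protective Zones):** Servers are at least $2r_0$ apart, and each device is at least $r_0$ from every server.

**Assumption 2 (Bounded Tasks):** All nodes of task $q$ lie within distance $R$ of one of its servers, denoted $o_q$.

**Assumption 3 (Density, for the Converse Only):** $K$ is finite, $Q\ge M$, and the servers lie in a square of area $K/\lambda$.

Assumption 1 expresses the protective zones of [1]. For $C=1$, the number $R$ is the cluster radius. For $C>1$, Assumption 2 also requires collaborating clusters to be near each other. The placement is otherwise arbitrary.

Throughout, $c,c_0,c_1,\ldots$ denote positive constants depending only on $C,M,r_0,R,\lambda$ and the path-loss exponent $\alpha>2$. The value of $c$ may change between lines. **No constant depends on $K$.**

A disc of radius $r$ contains at most $c(1+r)^2$ nodes. Summing over dyadic rings gives, for every point $z$ and every $r\ge r_0$,

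$$
\sum_{\text{nodes }v:\ \|v-z\|\ge r}\|v-z\|^{-\alpha}\le c\,r^{2-\alpha},
\qquad
\sum_{x:\ \|x-z\|\le r}\frac1{(1+\|x-z\|)^{2}}\le c\ln(2+r).
\tag{1}
$$

### B. Channel Model

Every node has one antenna. One uplink use and one downlink use are, respectively,

$$
Y_x=\sum_y h_{yx}X_y+Z_x,
\qquad
Y_y=\sum_x h_{yx}U_x+Z_y .
$$

The noises are $\mathcal{CN}(0,1)$, and $h_{yx}\sim\mathcal{CN}(0,\ell_{yx})$ with $\ell_{yx}=\|y-x\|^{-\alpha}$. All are independent across links, channel uses, and directions. Thus an aggregation spans many fading states, whereas in [1] the gains stay fixed during a transmission. We write $h_y$ for the row vector of gains of device $y$, and $H_q$ for the matrix formed by the $J$ rows of task $q$.

Each node has average power at most $P$. Nodes know the locations and the current gains, and may share randomness. Edge servers exchange information through core servers over an error-free backhaul, including servers of different tasks.

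## III. Learning Method

Task $q$ minimizes a loss $F_q$ over $\mathbb R^d$. In each iteration, device $y$ computes a stochastic gradient $g_y$. It then obtains an estimate $\hat g_y$ of

$$
\bar g_q=\frac1J\sum_{y'\in q}g_{y'}
$$

and updates its model by

$$
w_y\leftarrow w_y-\mu\hat g_y .
\tag{2}
$$

The intra-cluster aggregation of [1] corresponds to $C=1$. Its inter-cluster aggregation is the same operation on model vectors, with $C$ collaborating clusters.

After rescaling, let $g_y\in[0,1]^d$, with no relation assumed between different devices' vectors. A *protocol* consists of $n$ uplink and $n$ downlink uses in any fixed order. A device's inputs and estimate are arbitrary functions of its data, its past observations, the known gains, and the protocol's randomness. Server inputs may depend on all past server observations. The power constraint must hold for every value of the data.

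For a budget of $b$ uses per entry and direction, define

$$
D^*(P,b)=\inf_{d,\ n\le bd}\ \inf_{\text{protocols}}\ \sup_{\text{data}}\ \sup_{q,\ y\in q}\ \frac1d\,\mathbb E\|\hat g_y-\bar g_q\|^2 .
$$

The budget of one iteration in [1] is $b=1$.

## IV. Clustered Transmission Scheme

The scheme works in frames. A frame gives each device the sums, modulo a prime $p$, of symbols held in its task, with a small fraction of errors. Appendix A removes these errors with a linear code. Set

$$
\varepsilon(P)=\sqrt{\ln P\,\ln\ln P},\qquad
T=\Bigl\lceil\sqrt{\ln P/\ln\ln P}\Bigr\rceil,\qquad
\theta=T^{-J-4}.
$$

For large $P$,

$$
\ln P\le T^3,\qquad \frac{\ln P}{T}+T\ln T\le c\,\varepsilon(P).
\tag{3}
$$

### A. Localization

Let $W=c_0P^{1/(\alpha-2)}$, where $c_0$ makes the first sum in (1) at most $1/P$ for $r=W$. In each frame, tile the plane by squares of side $TW$ with a fresh uniform offset.

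A task is *active* if $o_q$ is at least $W+R$ from the boundary of its square. This fails with probability at most $c/T$. The devices and servers of inactive tasks stay silent.

Each square operates separately, with its own core server. It contains at most $P^c$ nodes, and active nodes of different squares are at least $W$ apart. In the rest of this section, all matrices refer to the active tasks of one square.

### B. Channel State Matching

Let $\Phi$ be the unitary $J\times J$ Fourier matrix. Index its rows by the devices of a task and its columns by $j=1,\ldots,J$. A *block* has

$$
n_0=(J+M-1)(T+1)^J
$$

slots $(t,u)$, where $t\in\{1,\ldots,J+M-1\}$ and $u\in\{1,e^{i\theta},\ldots,e^{iT\theta}\}^J$. Define the unitary matrix

$$
G(u)=\Phi\,\mathrm{diag}(u)\,\Phi^* .
$$

**Lemma 1.** *One can jointly draw a base matrix $H$ and virtual states $H^{(t,u)}$, each distributed as the channel matrix of the square, with the following property. For each task $q$, with probability at least $1-c/T$,*

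$$
H_q^{(t,u)}=G(u)H_q\quad\text{for all slots }(t,u).
\tag{4}
$$

*Proof.* Fix $q$ and $G=G(u)$. Column $x$ of $H_q$ has covariance $\Sigma=\mathrm{diag}(\ell_{yx})_{y\in q}$. Put $v_{yy'}=\ln(\ell_{y'x}/\ell_{yx})$. Assumptions 1 and 2 give

$$
|v_{yy'}|\le \frac{c}{1+\|x-o_q\|}.
$$

The matrix $(|G_{yy'}|^2)$ is doubly stochastic, so $\sum_{y,y'}|G_{yy'}|^2v_{yy'}=0$. The relative entropy of the rotated column with respect to the original column is therefore

$$
\operatorname{tr}(\Sigma^{-1}G\Sigma G^*)-J
=\sum_{y\ne y'}|G_{yy'}|^2\bigl(e^{v_{yy'}}-1-v_{yy'}\bigr)
\le\frac{c\,(T\theta)^2}{(1+\|x-o_q\|)^2},
$$

where we used $\|G-I\|\le T\theta$.

The columns are independent. By (1), the relative entropy of $GH_q$ with respect to $H_q$ is at most $c(T\theta)^2\ln P$. By Pinsker's inequality, their total variation distance is at most $cT\theta\sqrt{\ln P}$.

Given $H_q$, draw each $H_q^{(t,u)}$ from a maximal coupling with $G(u)H_q$. Do this independently for different tasks, so each full virtual state has the correct law. By (3), the probability that (4) fails is at most $cn_0T\theta\sqrt{\ln P}\le c/T$. ∎

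Call a task *matched* in a block if (4) holds. For each direction, the nodes draw $B$ independent blocks from shared randomness. A frame consists of $n_0B$ uplink uses followed by $n_0B$ downlink uses.

Physical channel uses are assigned to slots as in [14]. Choose a bounded set of matrices with probability at least $1-1/(Tn_0)$. Partition it into cells of operator-norm diameter at most $\eta$, where $\eta=P^{-c}$ is fixed in Appendix A. The number of cells is at most some $N_P$ independent of $K$. When a physical state arrives, the nodes transmit the signals of the first unserved slot whose virtual state lies in the same cell. If there is none, they stay silent.

The physical and virtual counts in a cell have equal means and variances at most $n_0^2B$. The expected number of blocks with an unserved slot is therefore at most

$$
B/T+2N_Pn_0\sqrt B\le 2B/T,
\tag{5}
$$

for a sufficiently large $B$ independent of $K$.

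### C. Alignment

Let $f_{qj}$ be row $j$ of $\Phi^*H_q$. In a matched task, device $y$ has the virtual channel

$$
h_y(u)=\sum_{j=1}^J\Phi_{yj}\,u_j\,f_{qj}.
\tag{6}
$$

Put $\xi_j=u_j(t+j)$, $\xi^a=\prod_j\xi_j^{a_j}$, and $\mathcal I=\{0,\ldots,T-1\}^J$.

**Lemma 2.** *There are functions $\psi_{j,a}$ on the slots, independent of the channel and bounded by $T^{cT}$, such that*

$$
\sum_{t,u}\Phi_{yj}^{-1}\,\psi_{j,a}(t,u)\,\xi^{a'}t^k\,h_y(u)
=\mathbf 1\{a=a'\}\,(-j)^kf_{qj}
\tag{7}
$$

*for all $y\in q$, $1\le j\le J$, $a,a'\in\mathcal I$, and $0\le k<M$. Here $\Phi_{yj}^{-1}=1/\Phi_{yj}$.*

*Proof.* Consider the $n_0$ functions

$$
\frac{\xi^{a}}{t+j}\quad(1\le j\le J),
\qquad
\xi^{a}t^k\quad(0\le k\le M-2),
\qquad a\in\{0,\ldots,T\}^J .
\tag{8}
$$

Any function on the slots can be expanded in them in two steps.

First, for each $t$, interpolate in $u$ and divide the coefficient of $u^a$ by $\prod_j(t+j)^{a_j}\ge1$. The interpolation nodes are at least $\theta/2$ apart, so the Lagrange polynomials have coefficients bounded by $(4/\theta)^{JT}$.

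Second, expand the resulting function of $t$ in the functions $1/(t+j)$ and $t^k$. These are independent on the $J+M-1$ values of $t$, because any combination has a numerator of degree at most $J+M-2$. This step has fixed size.

Thus (8) is a basis, and its coefficient functionals have entries bounded by $T^{cT}$. Let $\psi_{j,a}$ extract the coefficient of $\xi^{a+e_j}/(t+j)$, where $e_j$ is the $j$th unit vector. Polynomial division gives

$$
u_{j'}\xi^{a'}t^k
=\xi^{a'+e_{j'}}\Bigl(\frac{(-j')^k}{t+j'}+\text{a polynomial in $t$ of degree less than }k\Bigr).
$$

The extracted coefficient is $(-j)^k$ if $(j',a')=(j,a)$, and zero otherwise. Substituting (6) proves (7). ∎

Define the square matrix $A$ by

$$
A_{(q,j),(k,x)}=(-j)^k(f_{qj})_x .
$$

By (7), a block provides $T^J$ copies of $A$ between the servers and the tasks. Every device of task $q$ has access to all $J$ rows $(q,j)$.

We will not need a bound on $A^{-1}$. Given an order of the tasks, list their rows in that order. Let $\pi_r$ be the distance of row $r$ from the span of the earlier rows. Call the row *weak* if $\pi_r<e^{-T}$.

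**Lemma 3.** *There is a random order of the tasks, independent of $H$, under which every row is weak with probability at most $c/T$.*

*Proof.* For a set $\mathcal A$ of tasks, let $A_{\mathcal A}$ consist of their rows, and put

$$
\phi(\mathcal A)=\mathbb E\ln\det(A_{\mathcal A}A_{\mathcal A}^*).
$$

Multiply every gain between a device and a server of different tasks by $\zeta\in\mathbb C$. For $|\zeta|=1$, the law of $H$ is unchanged. By Cauchy–Binet, the determinant is a sum of squared moduli of polynomials in $\zeta$, so its logarithm is subharmonic. Comparing its mean on the unit circle with its value at zero gives

$$
\phi(\mathcal A)\ge\sum_{q\in\mathcal A}\mathbb E\ln|\det A_q^0|^2 ,
$$

where $A_q^0$ is the $J\times J$ block for task $q$ and its own servers.

The determinant of $A_q^0$ is a fixed polynomial in $JC$ gains. It is not identically zero. Indeed, if $f_{qj}$ is the unit vector of server $j\bmod C$, then $A_q^0$ splits into $C$ nonsingular Vandermonde matrices. The expected log modulus of this polynomial is finite and, by subharmonicity, nondecreasing in each variance. These variances are at least $(2R)^{-\alpha}$. Hence $\phi(\mathcal A)\ge-c|\mathcal A|$.

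Now take any nonnegative weights on the tasks. Order the tasks so that $w_1\ge w_2\ge\cdots$, append a zero weight, and let $\mathcal A_i$ contain the first $i$ tasks. Summation by parts gives

$$
\sum_i w_i\,\mathbb E\!\!\sum_{r\text{ in task }i}\!\!\ln\pi_r^2
=\sum_i(w_i-w_{i+1})\phi(\mathcal A_i)
\ge-c\sum_iw_i .
$$

By the minimax theorem, some distribution on orders makes $\mathbb E\sum_{r\text{ in }q}\ln\pi_r^2\ge-c$ for every task $q$.

Each $\pi_r$ is at most the norm of its row, so $\mathbb E\pi_r^2\le c$ by (1). It follows that $\mathbb E\max(0,-\ln\pi_r)\le c$ for every row. Markov's inequality completes the proof. ∎

Draw such an order for each block. Retain the set $\mathcal S$ of rows that are not weak and belong to matched tasks. Deleting rows can only increase the remaining distances $\pi_r$. Hence

$$
A_{\mathcal S}=\Lambda V,
\tag{9}
$$

where $V$ has orthonormal rows and $\Lambda$ is lower triangular with $\Lambda_{rr}\ge e^{-T}$.

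Choose $\Gamma=T^{c_1T}$ at least as large as each of

$$
e^T,\qquad
\sqrt J\sum_{j,a,t,u}|\psi_{j,a}(t,u)|,\qquad
\sum_{k,a,t,u}|\xi^at^k|,
\tag{10}
$$

where $a\in\mathcal I$ and $0\le k<M$. Put $\kappa=\Gamma^3$. Choose a prime $p$ between $\sqrt P/(4\Gamma^5)$ and $\sqrt P/(2\Gamma^5)$.

### D. Uplink

For each block, device $y$ holds Gaussian integers $m_{y,j,a}$, for $1\le j\le J$ and $a\in\mathcal I$. Their real and imaginary parts lie in $\{0,\ldots,p-1\}$. A device of task $q$ sends

$$
X_y(t,u)=\kappa\sum_{j:\,(q,j)\in\mathcal S}\ \sum_{a\in\mathcal I}\Phi_{yj}^{-1}\psi_{j,a}(t,u)\,m_{y,j,a}.
$$

In particular, unmatched tasks are silent.

For each $a$, the core server forms the vector with entries $\sum_{t,u}\xi^at^kY_x(t,u)$, indexed by $(k,x)$. By (7), apart from noise, state mismatch, and signals from other squares, this vector equals

$$
\kappa A_{\mathcal S}^{\mathsf T}s_a,
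\qquad
(s_a)_{qj}=\sum_{y\in q}m_{y,j,a}.
$$

Multiplying by the entrywise conjugate $\overline V$ gives $\kappa\Lambda^{\mathsf T}s_a$. The core server recovers $s_a$ by back substitution, rounding to a Gaussian integer at each step.

### E. Downlink

The corresponding downlink block has its own matrix and factorization (9). Sums omitted on the uplink are set to zero.

For each $a$, the core server applies Tomlinson–Harashima precoding [19]. Take independent shared dithers $\rho_r$, uniform on $\mathbb C/p\mathbb Z[i]$. Choose the entries of a vector $v$ successively so that

$$
(\Lambda v)_r\equiv(s_a)_r+\rho_r\pmod{p\mathbb Z[i]},
$$

with the real and imaginary parts of $\Lambda_{rr}v_r$ in $[-p/2,p/2)$. Set $z_a=\kappa V^*v$. Server $x$ sends

$$
U_x(t,u)=\sum_{a\in\mathcal I}\sum_{k=0}^{M-1}\xi^at^k\,(z_a)_{k,x}.
$$

Device $y$ computes $\Phi_{yj}^{-1}\sum_{t,u}\psi_{j,a}(t,u)Y_y(t,u)$. For a retained row $r=(q,j)$, identity (7) shows that the undisturbed value is $\kappa(\Lambda v)_r$. The device divides by $\kappa$, subtracts $\rho_r$, rounds, and reduces modulo $p$.

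## V. Convergence Analysis

The main result bounds the aggregation error. Its consequences for learning follow as corollaries.

**Theorem 1.** *Consider the model of Section II under Assumptions 1 and 2, and let*

$$
\Delta=\frac{CM}{CM+M-1}.
$$

*There are constants $c$ and $P_0$, independent of $K$, such that the following hold for all $P\ge P_0$ and $b\ge1$.*

*(a) For every finite or infinite network,*

$$
D^*(P,b)\le\bigl(e^{c\,\varepsilon(P)}P^{-\Delta}\bigr)^{2b}.
$$

*More precisely, there are $d_0$, $\gamma>0$, and an integer $\nu$, depending on $P$ and $b$ but not on $K$, with $2^{-\nu}\le(e^{c\,\varepsilon(P)}P^{-\Delta})^b$ and the following property. For $d\ge d_0$, a protocol with $n\le bd$ gives each device, except with probability $e^{-\gamma d}$, the exact average of its task's vectors truncated to $\nu$ bits per entry. It uses channel knowledge and backhaul only within distance $P^c$.*

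*(b) If Assumption 3 also holds, then*

$$
D^*(P,b)\ge\bigl(e^{-c}P^{-\Delta}\bigr)^{2b},
$$

*even when every node knows all gains in advance.*

*Proof.* See Appendices A and B. ∎

**Remark 1.** Under Assumptions 1–3, the ratio $-\ln D^*/(2b\ln P)$ tends to $\Delta$ uniformly in $K$. The network may grow first, or at any speed relative to $P$.

**Remark 2.** We always have $\Delta>C/(C+1)\ge1/2$. For $M=15$, as in the experiments of [1], the resource factor $1/\Delta$ is $29/15$ for $C=1$ and $59/45$ for $C=3$.

**Remark 3.** Planarity matters in Lemma 1. The second sum in (1) grows only logarithmically, so rotations of inverse polylogarithmic size suffice. Polynomial growth would force polynomially small rotations in this proof, and it would no longer attain $\Delta$.

**Remark 4.** The theorem is an information-theoretic limit. The threshold $P_0$ is large, and $d_0$ grows very rapidly with $P$. The scheme also needs exact channel knowledge and backhaul across tasks, which the scheme of [1] does not. The converse remains valid when these resources are withheld.

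**Corollary 1.** *Under Assumptions 1 and 2, run (2) for $\tau$ iterations from a common model $w_0$, using the protocol of Theorem 1(a) with $b=1$ and $d\ge d_0$. Suppose that:*

- *$F_q$ has an $L$-Lipschitz gradient and satisfies $\|\nabla F_q\|^2\ge2\delta(F_q-F_q^*)$, where $0<\delta\le L$;*
- *all stochastic gradient entries lie in $[-G_0/\sqrt d,\,G_0/\sqrt d]$;*
- *at a common model, $\bar g_q$ is conditionally unbiased with variance at most $\sigma^2$.*

*Let $0<\mu\le1/(6L)$. On an event $\mathcal E$ of probability at least $1-\tau Je^{-\gamma d}$, all devices of task $q$ hold the same model $w_\tau$, and*

$$
\mathbb E\bigl[(F_q(w_\tau)-F_q^*)\mathbf 1_{\mathcal E}\bigr]
\le(1-\mu\delta)^\tau\bigl(F_q(w_0)-F_q^*\bigr)
+\frac{3L\mu\sigma^2}{2\delta}
+\frac{5G_0^2}{\delta}\,e^{2c\,\varepsilon(P)}P^{-2\Delta}.
$$

*Proof.* Let $\mathcal E$ be the event that all aggregations of task $q$ succeed. On it, the models equal those of a process that always receives the truncated average. That process has a deterministic bound $\chi=4G_0^2\,4^{-\nu}$ on its squared truncation error. Smoothness and Young's inequality give

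$$
\begin{aligned}
\mathbb E[F_q(w^+)\mid w]
&\le F_q(w)-\tfrac{3\mu}{4}\|\nabla F_q(w)\|^2+\mu\chi
+\tfrac{3L\mu^2}{2}\bigl(\|\nabla F_q(w)\|^2+\sigma^2+\chi\bigr)\\
&\le F_q(w)-\tfrac\mu2\|\nabla F_q(w)\|^2+\tfrac{3L\mu^2}{2}\sigma^2+\tfrac{5\mu}{4}\chi .
\end{aligned}
$$

Apply the Polyak–Łojasiewicz inequality and iterate. The gap is nonnegative, so inserting $\mathbf 1_{\mathcal E}$ preserves the bound. ∎

**Corollary 2.** *Under Assumptions 1–3, let device $y$ have loss $\|w-g_y\|^2/(2d)$ with $g_y\in[0,1]^d$. Consider all learning algorithms using $\tau d$ channel uses per direction, where $\tau\ge1$ is fixed. The infimum, over algorithms and $d$, of the worst-case expected optimality gap is $P^{-2\tau\Delta+o(1)}$, uniformly in $K$.*

*Proof.* The gap of a model $w$ is $\|w-\bar g_q\|^2/(2d)$. The quantity in question is therefore $D^*(P,\tau)/2$. ∎

## VI. Conclusions

With known fast fading, long models, and cooperating servers, interference need not impose an error floor on over-the-air FL in a planar network of any size. Under Assumptions 1–3, its exact high-SNR cost is the factor $1+(1-1/M)/C$. We have not determined whether this factor is attainable uniformly in network size without backhaul across tasks. It also remains open whether the rate gap $\varepsilon(P)$ can be reduced to a constant.

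## Appendix A: Proof of Theorem 1(a)

Fix the symbols held by all devices.

*Step 1: Power.* By (10), every uplink input satisfies

$$
|X_y|\le\sqrt2\,\kappa\Gamma p\le\sqrt P .
$$

On the downlink, condition on the uplink, the virtual states, the orders, and the gains inside the squares. The dithers make the variables $\Lambda_{rr}v_r$ independent and uniform on a centered square. Thus the $v_r$ are independent, have mean zero, and satisfy $|v_r|\le p\Gamma$.

The rows of $V$ are orthonormal, so each entry of $z_a$ has root mean square at most $\kappa p\Gamma$. By (10) and Minkowski's inequality,

$$
(\mathbb E|U_x|^2)^{1/2}\le\Gamma^5p\le\sqrt P .
$$

In both directions, the input vector of a square has norm at most $P^c$ deterministically. Choose $\eta$ as the reciprocal of this bound. State mismatch then changes the received vector in each slot by at most one in norm.

*Step 2: Uplink rounding.* Consider a block whose slots are all served. Condition on the shared randomness and the uplink gains inside the squares. This fixes all uplink inputs and slot assignments.

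The gains between squares remain independent Gaussians. Noise and outside interference are therefore independent Gaussians across the servers and slots of this square. By the choice of $W$, their combined variance is at most two.

After correlation and multiplication by $\overline V$, each coordinate has a Gaussian disturbance of variance at most $2\Gamma^2$. It also has a mismatch term of modulus at most $\Gamma$. Back substitution is correct if every total disturbance has modulus below $\kappa e^{-T}/2$, which is at least $\Gamma^2/2$.

For large $P$, one coordinate violates this condition with probability at most $e^{-\Gamma}$. A block has at most $P^c\le e^{cT^3}$ coordinates, and $\Gamma\ge e^T$. Hence the whole block is decoded correctly except with probability $1/T$.

*Step 3: Downlink rounding.* Use the conditioning of Step 1. The downlink gains between squares have mean zero and are independent of the inputs. Outside interference therefore has second moment at most one per received sample. The same bound holds for noise and mismatch.

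By (10), the disturbance in a device's correlation has root mean square at most $3\Gamma$. Rounding is correct if its modulus is below $\kappa/2$. Chebyshev's inequality bounds the error probability by $36\Gamma^{-4}\le1/T$.

*Step 4: Outer code.* A symbol sum can be wrong only if its task is inactive or if, in one of the two directions:

- its block has an unserved slot;
- its task is unmatched;
- its row is weak; or
- rounding fails.

By (5), Lemmas 1 and 3, and Steps 2 and 3, the expected fraction of wrong sums at any device in a frame is at most $c_2/T$.

Use $N=\lfloor bd/(n_0B)\rfloor$ frames with independent randomness. By Hoeffding's inequality, the overall error fraction exceeds $2c_2/T$ with probability at most $\exp(-2Nc_2^2/T^2)$. For large $d$, this is at most $e^{-\gamma d}$, with $\gamma>0$ independent of $K$.

All devices encode their messages with the same linear code over $\mathbb F_p$. The Gilbert–Varshamov bound provides relative distance at least $5c_2/T$ and rate at least $1-c/T$, since $1/\log_2p\le c/T$. A sum of codewords encodes the sum of their messages. Each device thus recovers the message sum except with probability $e^{-\gamma d}$.

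A block carries $2JT^J$ field symbols, and

$$
\frac{2JT^J}{n_0}=2\Delta\Bigl(\frac{T}{T+1}\Bigr)^J .
$$

For $d\ge d_0$, the message length is therefore at least $2\Delta bd(1-c_3/T)$.

*Step 5: Real entries.* Put

$$
\nu_0=\lfloor\log_2p\rfloor-2\lceil\log_2J\rceil,
\qquad
\nu=\lfloor2\Delta b(1-c_3/T)\nu_0\rfloor .
$$

Since $2\Delta>1$ and $b\ge1$, we have $\nu\ge\nu_0$ for large $P$.

Each device truncates its entries to $\nu$ bits, concatenates them, and cuts the string into words of $\nu_0$ bits. A word contains pieces of at most two entries. Prefix each piece with $\lceil\log_2J\rceil$ zeros, and read the word as an element of $\mathbb F_p$.

Adding $J$ such words produces no carry between pieces and no reduction modulo $p$. The message sum therefore determines the exact sum of the truncated vectors.

Finally, $\ln p\ge\frac12\ln P-cT\ln T$. By (3),

$$
\nu\ln2\ge b\bigl(\Delta\ln P-c\,\varepsilon(P)\bigr).
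$$

With estimates clipped to $[0,1]^d$, the mean squared error per entry is at most $4^{-\nu}+e^{-\gamma d}$. Letting $d\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 1(b)

Consider a protocol with worst-case error $D$ and $n\le bd$. Give all data entries independent uniform distributions on $[0,1]$. Let $\mathcal G_q$ denote the data of task $q$. We write $\mathsf H$ for discrete entropy and $\mathsf h$ for differential entropy, in nats. The index $t$ now runs over the $n$ downlink uses.

*Step 1: Received amplitudes.* The inputs may depend on the gains, so we must bound the benefit of beamforming.

For $\sigma\in\{\pm1,\pm i\}^{KM}$, the $K$ entries of $\sigma^{\mathsf T}H$ are independent Gaussians. By (1), their variances are at most some $c_4$. Hence $\mathbb E\exp(\|\sigma^{\mathsf T}H\|^2/(2c_4))\le2^K$, and Jensen's inequality gives

$$
\mathbb E\max_\sigma\|\sigma^{\mathsf T}H\|^2\le2c_4\ln(4^{KM}2^K)\le cK .
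$$

For every vector $U$,

$$
\sum_y|h_yU|\le\sqrt2\,\max_\sigma\|\sigma^{\mathsf T}H\|\,\|U\|.
$$

Cauchy–Schwarz and the power constraints now yield

$$
\sum_{t,y}\mathbb E|h_{y,t}U_t|\le c\,nK\sqrt P .
\tag{11}
$$

*Step 2: A discrete representation of the downlink.* To handle interaction, we use the layered coupling of [20].

Let $s$ be one real coordinate of a noiseless output. Independently draw $\upsilon$ uniform on $[0,1)$, and $\beta$ equal to $\sqrt2$ times a chi variable with three degrees of freedom. Put

$$
k=\operatorname{round}(s/\beta-\upsilon),
$$

and output $\beta(k+\upsilon)$. Given the past, $s$, and $\beta$, the error is uniform on $[-\beta/2,\beta/2]$. Averaging over $\beta$ makes it $\mathcal N(0,1/2)$. This construction therefore preserves the joint law of the data and all signals.

Let $\omega$ collect all gains, protocol randomness, uplink noises, and variables $\beta,\upsilon$. It is independent of the data. Given $\omega$, every signal is a function of the data. Let $k_y\in\mathbb Z^{2n}$ collect the integers of device $y$. Its estimate is a function of $(g_y,k_y,\omega)$.

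Suppose $\Omega$ includes $\omega$, and $\hat s$ is a function of $\Omega$ with $\mathbb E|s-\hat s|\le v$. We claim that

$$
\mathsf H(k\mid\Omega)\le\ln(1+v)+c .
\tag{12}
$$

To see this, put $k'=k-\operatorname{round}(\hat s/\beta-\upsilon)$ and $\varsigma=(1+1/\beta)(1+v)$. Then $\mathbb E[|k'|/\varsigma]\le1$. Comparison with the distribution proportional to $e^{-|k'|/\varsigma}$ gives

$$
\mathsf H(k\mid\Omega)\le\mathbb E\ln(1+2\varsigma)+1 .
$$

Since $\mathbb E\ln(1+1/\beta)<\infty$, this proves (12).

Taking $\hat s=0$ and using (11) and concavity, we obtain

$$
\sum_y\mathsf H(k_y\mid\omega)\le nKM(\ln P+c).
\tag{13}
$$

Let $\tilde U=U+\tilde Z$, where $\tilde Z$ has fresh independent $\mathcal{CN}(0,1)$ entries. Expressions such as $h_y\tilde U$ denote whole sequences. Then

$$
\mathsf H(k_y\mid\tilde U,\omega)\le cn,
\qquad
\mathsf h(h_y\tilde U\mid k_y,\omega)\le cn .
\tag{14}
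$$

The first bound follows from (12), with $\hat s$ taken from $h_y\tilde U$. For the second, $(k_y,\omega)$ determines $Y_y$, and the entries of $h_y\tilde U-Y_y$ have bounded second moments.

*Step 3: An entropy inequality uniform in $K$.* We show that

$$
M\,\mathsf h(\tilde U\mid\omega)\le\sum_q\mathsf h(H_q\tilde U\mid\omega)+c\,nK .
\tag{15}
$$

We use the entropy form of the Brascamp–Lieb theorem [21], [22]. For surjective real linear maps $B_q$ and positive weights $w_q$, the supremum of

$$
\mathsf h(X)-\sum_qw_q\,\mathsf h(B_qX)
$$

over vectors with finite second moments and finite entropy equals its supremum over centered nondegenerate Gaussian vectors. Our matrices $H_q$ are almost surely surjective, since $J\le K$.

Take unit vectors $a_q\in\mathbb R^M$. Let $\mathcal B$ be the $MK\times MK$ matrix with block rows $a_q^{\mathsf T}\otimes H_q$. Let $X_1,\ldots,X_M$ be independent copies of a centered Gaussian vector $X$ on $\mathbb C^K=\mathbb R^{2K}$. Each combination $\sum_ia_{qi}X_i$ has the law of $X$. Subadditivity, applied to $\mathcal B(X_1,\ldots,X_M)$, gives

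$$
M\,\mathsf h(X)\le\sum_q\mathsf h(H_qX)-\ln|\det\mathcal B|^2 .
\tag{16}
$$

By the cited theorem, (16) holds for every $X$ with finite second moments and finite entropy.

It remains to bound the determinant. Divide the square in Assumption 3 into $\lceil\sqrt Q\rceil$ strips and traverse them in turn. This gives a closed tour through the points $o_q$ of length at most $cK$. Number the tasks modulo $Q$ along this tour.

Assign device $i\in\{1,\ldots,M\}$ of the $l$th cluster of task $q$ to the $l$th server of task $q+i$. Denote the server assigned to $y$ by $x(y)$. Since $Q\ge M$, each server receives $M$ devices from distinct tasks. The bound on the tour length gives

$$
\sum_y\|y-x(y)\|\le cK .
$$

Choose the $a_q$ independently and uniformly on the unit sphere. As in Lemma 3, subharmonicity shows that setting all unassigned gains to zero cannot increase $\mathbb E\ln|\det\mathcal B|$. The resulting matrix splits into one $M\times M$ block per server. Therefore

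$$
\mathbb E\ln|\det\mathcal B|^2
\ge\sum_y\mathbb E\ln|h_{y,x(y)}|^2+K\,\mathbb E\ln\det[a_1,\ldots,a_M]^2
\ge-cK .
$$

Apply (16) to $\tilde U_t$ conditionally on $(\tilde U^{t-1},\omega)$, take expectations, and sum over $t$. In the term for task $q$, weaken the conditioning to $\omega$ and the past of $H_q\tilde U$. The chain rule gives (15).

*Step 4: Information balance.* Define

$$
E_q=I(\mathcal G_q;\tilde U\mid\omega),
\qquad
I_y=I(\mathcal G_q;k_y\mid\omega)\quad(y\in q).
$$

The tasks have independent data, and $\mathsf h(\tilde Z)>0$. Together with (14), this gives

$$
\mathsf h(\tilde U\mid\omega)\ge\sum_qE_q,
\qquad
E_q\ge I_y-cn .
\tag{17}
$$

The second bound in (14) also gives

$$
\mathsf h(h_y\tilde U\mid\mathcal G_q,\omega)
\le\mathsf H(k_y\mid\mathcal G_q,\omega)+cn
=\mathsf H(k_y\mid\omega)-I_y+cn .
$$

By data processing and subadditivity,

$$
\mathsf h(H_q\tilde U\mid\omega)
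\le E_q+\sum_{y\in q}\bigl(\mathsf H(k_y\mid\omega)-I_y+cn\bigr).
$$

Substitute this in (15), and use (13) and (17):

$$
(M-1)\sum_qE_q+\sum_yI_y\le nQJ(\ln P+c).
\tag{18}
$$

*Step 5: Distortion.* Given $g_y$, the average $\bar g_q$ still contains another device's independent uniform vector divided by $J$. Hence $\mathsf h(\bar g_q\mid g_y)\ge-d\ln J$. The Gaussian maximum-entropy bound gives

$$
I_y\ge I(\bar g_q;k_y\mid g_y,\omega)\ge\iota,
\qquad
\iota:=-d\ln J-\frac d2\ln(2\pi eD).
$$

Inserting this in (17) and (18) yields

$$
(J+M-1)\,\iota\le nJ(\ln P+c).
$$

Since $n\le bd$ and $b\ge1$, we conclude that $\ln(1/D)\le2b(\Delta\ln P+c)$. ∎

## References

[1] S. M. Azimi-Abarghouyi and V. Fodor, "Scalable hierarchical over-the-air federated learning," arXiv:2211.16162.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] O. Aygün, M. Kazemi, D. Gündüz, and T. M. Duman, "Hierarchical over-the-air federated edge learning," in *Proc. IEEE ICC*, 2022.

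[4] X. Cao, G. Zhu, J. Xu, and K. Huang, "Cooperative interference management for over-the-air computation networks," arXiv:2007.11765.

[5] A. Lozano, R. W. Heath, and J. G. Andrews, "Fundamental limits of cooperation," *IEEE Trans. Inf. Theory*, 2013.

[6] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[7] Q. Lan, H. S. Kang, and K. Huang, "Simultaneous signal-and-interference alignment for two-cell over-the-air computation," arXiv:2001.03309.

[8] "Interference alignment for multi-cluster over-the-air computation," arXiv:2510.04745.

[9] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770.

[10] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," in *Proc. ITA Workshop*, 2007.

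[11] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[12] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

[13] M. Ashraphijuo, V. Aggarwal, and X. Wang, "On the DoF of two-way 2×2×2 relay networks with or without relay caching," arXiv:1611.08660.

[14] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, 2012.

[15] S.-W. Jeon, S.-Y. Chung, and S. A. Jafar, "Degrees of freedom region of a class of multisource Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2011.

[16] U. Niesen, B. Nazer, and P. Whiting, "Computation alignment: Capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, 2013.

[17] Z. Jia, H. Sun, and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

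[18] S. Kannan and P. Viswanath, "Multi-session function computation and multicasting in undirected graphs," *IEEE J. Sel. Areas Commun.*, 2013.

[19] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electron. Lett.*, 1971; H. Harashima and H. Miyakawa, "Matched-transmission technique for channels with intersymbol interference," *IEEE Trans. Commun.*, 1972.

[20] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," *Fields Inst. Commun.*, vol. 26, 2000.

[21] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers," *Invent. Math.*, 1990.

[22] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.
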